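# Stability of Multi-Step Iteration Schemes with Errors for Lipschitz Complementarity Problems: A Characterization and an Exponential Error Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the Lipschitz complementarity problems in Hilbert space for which some multi-step averaging scheme is stable with an error bound that is linear and uniform in the data. They are exactly those whose Tikhonov regularizations depend on the data with a common Lipschitz constant $1/\sigma$, and one explicit family of schemes solves them all. Let $L$ be the Lipschitz constant of the mapping and $\kappa=L/\sigma\ge1$. If each evaluation has error at most $\varepsilon$, these schemes reach accuracy $e^{13\kappa}\varepsilon/\sigma$. This exponential loss is essentially unavoidable. For large $\kappa$ and any cone with nonempty interior in a separable infinite-dimensional space, no deterministic or randomized method, with any prescribed number of evaluations, guarantees accuracy better than $\exp(\kappa/\log^3\kappa)\,\varepsilon/\sigma$.

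**Mathematics Subject Classification:** 47J25, 49J40, 65J15, 90C33

**Keywords:** Nonlinear complementarity problem, change of variables, multi-step iteration scheme with errors, stability, error amplification

## 1 Introduction and Preliminaries

A change of variables turns a complementarity problem into a fixed point problem, to which the schemes of Mann [12], Ishikawa [7] and Noor [14] apply. Liu and Kang [11] proved in this way that a three-step scheme with errors is convergent and stable. Their hypotheses force their mapping $F(u)=N(Tu,Au)$ to be strongly monotone, and then one step already suffices, by the contraction argument of Zarantonello [17]. Related projection and modulus iterations have been studied under many other sufficient conditions; see [8] for linear problems. Two questions remain. Which problems can be solved stably by such a scheme, if any number of steps is allowed? How much must the errors made inside the steps be amplified?

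Theorem 2.2 answers the first question for Lipschitz mappings and the uniform stability of Definition 1.6. The condition is necessary and sufficient, and it involves no monotonicity. Theorem 3.1 answers the second for cones with nonempty interior in a separable infinite-dimensional space: the best worst-case amplification factor is $\exp(\kappa^{1+o(1)})$. For strongly monotone problems the factor is at most $2$. Thus a solution can be insensitive to errors in the mapping while every method of computing it is exponentially sensitive.

The sufficiency proof rests on the classical method of continuity, which Gaponenko [5] turned into nested iterations for monotone Lipschitz equations. For linear equations, averaging schemes are analyzed spectrally in [2] and [3]. Lower bounds such as those of [1] and [13] count evaluations, whereas ours is an accuracy barrier that persists for every budget. To our knowledge, the nonlinear characterization and this barrier are new.

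Let $H$ be a real Hilbert space, $K\subset H$ a closed convex cone with dual cone $K^*$, and $z^+=P_K(z)$. Let $F:K\to H$ be $L$-Lipschitz. For $q\in H$, the problem $\mathrm{CP}(F,q)$ is to find $u$ with

$$u\in K,\qquad F(u)+q\in K^*,\qquad \langle F(u)+q,u\rangle=0. \tag{1.1}$$

**Definition 1.1.** Let $\sigma>0$. The mapping $F$ is *$\sigma$-regular* if

$$\sigma\|u-u'\|\le\|q-q'\|$$

whenever $s\ge0$ and $u,u'$ solve $\mathrm{CP}(F+sI,q)$ and $\mathrm{CP}(F+sI,q')$, respectively. It is *regular* if this holds for some $\sigma$.

Existence of solutions is not assumed. Every $\sigma$-strongly monotone mapping is $\sigma$-regular. So is every uniform P-function on $\mathbb R^d_+$ with $\max_i(u_i-u_i')(F_i(u)-F_i(u'))\ge\sigma\|u-u'\|^2$, by complementarity in the maximizing coordinate. For $K=H$, the definition reads $\|F(u)-F(u')+s(u-u')\|\ge\sigma\|u-u'\|$.

Fix $\rho>0$ and put

$$G(z)=z^+-\rho F(z^+),\qquad G_q=G-\rho q,\qquad \Phi_t=I-tG\quad(0\le t\le1).$$

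The mapping $G$ is Lipschitz with constant $L_G=1+\rho L$.

**Lemma 1.2.** *The projection $z\mapsto z^+$ maps the fixed points of $G_q$ bijectively onto the solutions of (1.1). If $F$ is $\sigma$-regular, then*

$$\|z-z'\|\le\Gamma\|\Phi_t(z)-\Phi_t(z')\|\qquad(z,z'\in H,\ 0\le t\le1) \tag{1.2}$$

*with $\Gamma=1+L_G/(\rho\sigma)$. Conversely, (1.2) implies that $F$ is $1/(\rho\Gamma)$-regular.*

*Proof.* For $t>0$ and $s=(1-t)/(t\rho)$ we have

$$\Phi_t(z)=z-z^++t\rho\,(F(z^+)+sz^+).$$

By Moreau's decomposition, $z\mapsto(z^+,z^+-z)$ is a bijection from $H$ onto the orthogonal pairs in $K\times K^*$. Hence $z\mapsto z^+$ maps the solutions of $\Phi_t(z)=-t\rho q$ bijectively onto those of $\mathrm{CP}(F+sI,q)$. Taking $t=1$ gives the first assertion. The last follows because $P_K$ is nonexpansive.

If $F$ is $\sigma$-regular and $y=\Phi_t(z)-\Phi_t(z')$, then $\|z^+-z'^+\|\le\|y\|/(t\rho\sigma)$. Therefore $\|z-z'\|\le\|y\|+tL_G\|z^+-z'^+\|\le\Gamma\|y\|$. The case $t=0$ is trivial. $\square$

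**Lemma 1.3.** *Let $G:H\to H$ be any $L_G$-Lipschitz mapping and let $\Gamma\ge1$. Suppose that*

$$\|v\|\le\Gamma\|v-tG'(z;v)\|\qquad(0\le t\le1) \tag{1.3}$$

*whenever the one-sided directional derivative $G'(z;v)$ exists. Then every $\Phi_t$ is bijective with $\Gamma$-Lipschitz inverse. In particular, this conclusion follows from (1.2).*

*Proof.* Suppose that $t>0$ and that $\Phi_t$ is bijective with a Lipschitz inverse. Given $y,y'$, the curve $\gamma(r)=\Phi_t^{-1}(y+r(y'-y))$ is Lipschitz. It is therefore differentiable almost everywhere and is the integral of its derivative. At a point of differentiability put $z=\gamma(r)$ and $v=\gamma'(r)$. Then

$$\Phi_t(z+hv)=\Phi_t(\gamma(r+h))+o(h)=\Phi_t(z)+h(y'-y)+o(h).$$

So $G'(z;v)$ exists and $v-tG'(z;v)=y'-y$. By (1.3), $\|v\|\le\Gamma\|y'-y\|$. Thus $\Phi_t^{-1}$ is in fact $\Gamma$-Lipschitz.

If $|t'-t|\le1/(2L_G\Gamma)$, the contraction principle now shows that $\Phi_{t'}=(I-(t'-t)G\Phi_t^{-1})\Phi_t$ is bijective with a Lipschitz inverse. Starting from $\Phi_0=I$, we reach every $t$ in finitely many steps. $\square$

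**Definition 1.4.** A *$k$-step scheme* is given by weights $a_{ij}\ge0$ with $\sum_{j=0}^ia_{ij}=1$. It is the iteration $z_{n+1}=\Psi_q(z_n)$, where $\Psi_q(x_0)=x_k$ and

$$x_i=a_{i0}x_0+\sum_{j=1}^i a_{ij}G_q(x_{j-1}),\qquad 1\le i\le k.$$

A *multi-step scheme* is a $k$-step scheme for some $k$.

Any finite error-free run of the schemes in [7], [11], [12] and [14], applied to $G_q$, has this form. We shall need only the following family. Write $[i]_j=2^j\lfloor i/2^j\rfloor$.

**Algorithm 1.5** (dyadic scheme with errors). Fix $m\ge1$. Given $z_n$, put $x_0=z_n$, compute

$$x_{i+1}=\frac1m\sum_{j=0}^{m-1}G_q\big(x_{[i]_j}\big)+e_{n,i},\qquad 0\le i<2^m,$$

and set $z_{n+1}=x_{2^m}$. The vectors $e_{n,i}$ are the errors.

The scheme averages $m$ stored values of $G_q$, and the $j$th value is refreshed every $2^j$ steps. Each step needs one new evaluation.

**Definition 1.6.** A multi-step scheme is *uniformly stable* for $F$ if there is $c>0$ with the following property. For every $q$, the mapping $G_q$ has a fixed point $z_q$, and every sequence $\{y_n\}\subset H$ satisfies

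$$\limsup_{n\to\infty}\|y_n-z_q\|\le c\,\limsup_{n\to\infty}\|y_{n+1}-\Psi_q(y_n)\|. \tag{1.4}$$

This is the estimate that Ostrowski's theorem [15] gives for contractions. It implies global convergence and stability in the sense of Harder and Hicks [6].

## 2 Convergence and Stability

We first analyze Algorithm 1.5 and then show that no multi-step scheme is uniformly stable on a larger class of problems.

**Theorem 2.1.** *Let $F$ be $L$-Lipschitz and $\sigma$-regular, let $\Gamma=1+L_G/(\rho\sigma)$, and let $m\ge5L_G\Gamma$. For every $q$, the mapping $G_q$ has a unique fixed point $z_q$, problem (1.1) has the unique solution $z_q^+$, and Algorithm 1.5 satisfies*

$$\|z_{n+1}-z_q\|\le\tfrac14\|z_n-z_q\|+\big(\tfrac32\big)^m\max_i\|e_{n,i}\|. \tag{2.1}$$

*Proof.* Replacing $F$ by $F+q$, we may take $q=0$. By Lemmas 1.2 and 1.3, each $\Phi_t$ has a $\Gamma$-Lipschitz inverse on $H$. This gives existence and uniqueness.

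Put $\delta=\max_i\|e_{n,i}\|$. For $0\le j\le m$ and each multiple $a$ of $2^j$ with $0\le a<2^m$, define

$$\xi_{j,a}=\Phi_{j/m}^{-1}\Big(\frac1m\sum_{l=j}^{m-1}G(x_{[a]_l})\Big).$$

We claim that

$$\|x_{a+2^j}-\xi_{j,a}\|\le\tfrac14\|x_a-\xi_{j,a}\|+\big(\tfrac32\big)^j\delta. \tag{2.2}$$

For $j=0$ this holds because $x_{a+1}=\xi_{0,a}+e_{n,a}$. Assume it for some $j<m$. Let $a$ be a multiple of $2^{j+1}$, let $\xi=\xi_{j+1,a}$, and let $b\in\{a,a+2^j\}$. Since $[b]_j=b$ and $[b]_l=[a]_l$ for $l>j$,

$$\Phi_{j/m}(\xi_{j,b})-\Phi_{j/m}(\xi)=\frac1m\big(G(x_b)-G(\xi)\big).$$

Hence $\|\xi_{j,b}-\xi\|\le\frac15\|x_b-\xi\|$, and the induction hypothesis gives

$$\|x_{b+2^j}-\xi\|\le\big(\tfrac14\cdot\tfrac65+\tfrac15\big)\|x_b-\xi\|+\big(\tfrac32\big)^j\delta=\tfrac12\|x_b-\xi\|+\big(\tfrac32\big)^j\delta .$$

Applying this for both values of $b$ proves (2.2) for $j+1$. Finally, $\xi_{m,0}=\Phi_1^{-1}(0)$ is the fixed point, so (2.1) follows. $\square$

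**Theorem 2.2.** *Let $F:K\to H$ be Lipschitz and let $\rho>0$. The following statements are equivalent.*

*(a) $F$ is regular.*

*(b) The dyadic scheme is uniformly stable for $F$ for all sufficiently large $m$.*

*(c) Each $G_q$ has a fixed point $z_q$, and there are a multi-step scheme and $\theta\in[0,1)$ with $\|\Psi_q(x)-z_q\|\le\theta\|x-z_q\|$ for all $x$ and $q$.*

*(d) Some multi-step scheme is uniformly stable for $F$.*

*Proof.* The estimate in (c) implies (1.4) with $c=1/(1-\theta)$. By Theorem 2.1, (a) therefore implies both (b) and (c), and each of these implies (d).

Assume (d) for a $k$-step scheme. By Lemmas 1.2 and 1.3 it suffices to prove (1.3). Let $\|v\|=1$ and suppose that $w=G'(z;v)$ exists. If $t\le1/(2L_G)$, then $\|v-tw\|\ge\frac12$. Otherwise put $\lambda=1/t\in[1,2L_G]$ and take any $\eta>\|w-\lambda v\|$.

Choose $q$ so that $G_q(z)=z$. Applying (1.4) to the constant sequence shows that $z=z_q$. There is $r_0>0$ such that

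$$\|G_q(z+rv)-z-\lambda rv\|\le\eta r\qquad(0\le r\le r_0).$$

Define $\pi_0=1$ and $\pi_i=a_{i0}+\lambda\sum_{j=1}^ia_{ij}\pi_{j-1}$. Since the weights are nonnegative and sum to one, $1\le\pi_i\le\lambda^i$.

Start the scheme at $x_0=z+rv$, where $0\le r\le R:=r_0\lambda^{-k}$. The numbers $d_i=\|x_i-z-\pi_irv\|$ satisfy $d_0=0$ and $d_i\le\max_{j<i}(L_Gd_j+\eta\pi_jr)$. By induction, $d_i\le i(2L_G)^{i-1}\eta r$. With $B=k(2L_G)^{k-1}$ we obtain

$$\|\Psi_q(z+rv)-z-\pi_krv\|\le B\eta R\qquad(0\le r\le R). \tag{2.3}$$

Fix $\delta>0$ and build a sequence from $y_0=z$ by repeating three stages.

1. While $y_n=z+rv$ with $r\le R$, put $y_{n+1}=z+(\pi_kr+\delta)v$. After finitely many steps, $r>R$.
2. Then follow the exact iteration, which converges to $z$ by (1.4).
3. As soon as $\|\Psi_q(y_n)-z\|\le\delta$, put $y_{n+1}=z$.

By (2.3), $\|y_{n+1}-\Psi_q(y_n)\|\le B\eta R+\delta$ for every $n$, while $\|y_n-z\|>R$ infinitely often. Thus $R\le c(B\eta R+\delta)$. Letting $\delta\to0$ gives $\eta\ge1/(cB)$. Consequently $\|v-tw\|\ge1/(2L_GcB)$, which proves (1.3). $\square$

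**Remark 2.3.** No fixed number of steps suffices. Let $K=H=\mathbb C$ and $F(u)=-e^{\mathrm i\vartheta}u$, where $0<\vartheta\le\pi/(2k)$. This mapping is $\sin\vartheta$-regular. The powers $(1+\rho e^{\mathrm i\vartheta})^j$, $0\le j\le k$, have real part at least $1$. So no $k$-step scheme reduces the error, whatever its weights and $\rho$.

**Remark 2.4.** Weak stability in the sense of [11] also holds under the hypotheses of Theorem 2.1. Replace the update by $z_{n+1}=(1-\alpha_n)z_n+\alpha_nx_{2^m}+p_n$, where $\alpha_n\in[0,1]$ and $\sum\alpha_n=\infty$. Suppose that $\max_i\|e_{n,i}\|\to0$ and $\|p_n\|\le o(\alpha_n)+c_n$, where $c_n\ge0$ and $\sum c_n<\infty$. By (2.1), $a_n=\|z_n-z_q\|$ satisfies $a_{n+1}\le(1-\frac34\alpha_n)a_n+o(\alpha_n)+c_n$. Such a sequence tends to zero [10].

**Remark 2.5.** In $\mathbb R^d$, the statements of Theorem 2.2 hold exactly when the eigenvalues of $G'(z)$, over all points of differentiability, are bounded away from $[1,\infty)$. Indeed, (1.2) gives $\|(\lambda I-G'(z))^{-1}\|\le\Gamma$ for $\lambda\ge1$. Conversely, the eigenvalue condition and Cramer's rule give a uniform bound $\Gamma$ on $(I-tG'(z))^{-1}$. A bi-Lipschitz $\Phi_t$ preserves null sets, so its inverse has derivative bounded by $\Gamma$ almost everywhere and is $\Gamma$-Lipschitz. The last paragraph of the proof of Lemma 1.3 then applies. Related spectral criteria for injectivity appear in [4].

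## 3 Amplification of Errors

Now let $q=0$. Suppose that only an *$\varepsilon$-approximation* of $F$ can be evaluated, that is, a mapping $\tilde F$ with $\|\tilde F(u)-F(u)\|\le\varepsilon$ on $K$. If $F$ is $\sigma$-regular, any solution for $\tilde F$ lies within $\varepsilon/\sigma$ of the true solution. If $F$ is $\sigma$-strongly monotone, the one-step iteration with $\rho=\sigma/L^2$ has contraction factor at most $1-\sigma^2/(2L^2)$, so it reaches accuracy $2\varepsilon/\sigma$.

A *method* is a deterministic or (measurably) randomized procedure that evaluates $\tilde F$ at adaptively chosen points of $K$ and then outputs $\hat u\in H$. Its number of evaluations is arbitrary but fixed in advance. It may know $K,L,\sigma,\varepsilon$ and a bound on the solution.

**Theorem 3.1.** *Let $0<\sigma\le L$, $\kappa=L/\sigma$ and $\varepsilon>0$.*

*(a) Let $F$ be $L$-Lipschitz and $\sigma$-regular, with solution $u$. Run the dyadic scheme on any $\varepsilon$-approximation, with $\rho=1/L$ and $m=\lceil10+20\kappa\rceil$. Then*

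$$\limsup_{n\to\infty}\|z_n^+-u\|\le e^{13\kappa}\,\frac\varepsilon\sigma .$$

*(b) Let $H$ be separable and infinite-dimensional, let $K$ have nonempty interior, and let $\kappa$ exceed a suitable absolute constant. There are $L$-Lipschitz, $\sigma$-regular mappings $F_1,F_2,\dots$ with uniformly bounded solutions $u_l$, and $\varepsilon$-approximations $\tilde F_l$, with the following property. For every method, its output $\hat u_l$ on $\tilde F_l$ satisfies*

$$\lim_{l\to\infty}\Pr\Big[\|\hat u_l-u_l\|\ge\exp\Big(\frac{\kappa}{\log^3\kappa}\Big)\frac\varepsilon\sigma\Big]=1 .$$

To prove (b), we construct a mapping that is regular above an exponentially small scale but has no approximate zero. We then show that it is exponentially close to the restriction of a regular mapping on a larger space. Finally, we hide the additional directions.

Complex Hilbert spaces are also regarded as real ones. The symbol $\Delta$ denotes the difference of the values of a quantity at two given points, and $C$ denotes absolute constants. Comparison with an integral gives

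$$\sum_{b\in h\mathbb Z}\frac1{1+(s-b)^2}\le1+\frac\pi h\le\frac5h\qquad(s\in\mathbb R,\ 0<h\le1). \tag{3.1}$$

Let $E$ be the complex space $L^2([0,1];\ell^2)$. The first lemma is in the spirit of the Lipschitz mappings without approximate fixed points of Lin and Sternfeld [9]. We need the additional two-point property (3.3).

**Lemma 3.2.** *Let $X$ be a finite orthogonal sum of copies of $E$, and let $x_\nu$ denote a fixed component of $x\in X$. There is a $70$-Lipschitz mapping $g_\nu:X\to E$ with $\|g_\nu(x)\|=10$ such that, for every complex $c$ with $|c|\le2$,*

$$\|cx_\nu+g_\nu(x)\|\ge8\quad\text{for all }x, \tag{3.2}$$

$$\|c\,\Delta x_\nu+\Delta g_\nu\|\ge1\quad\text{whenever }\|\Delta x\|\ge1. \tag{3.3}$$

*Proof.* For $e\in E$ put

$$\beta_e(t)=(1+\|e(t)\|^2)^{1/2},\qquad \tau_e(t)=\Big(\int_t^1\beta_e^2\Big)^{1/2},\qquad \theta_e=\sqrt6\,\beta_e\,\max\{1-\tau_e,0\}.$$

There is a unique $t_e\in[0,1)$ with $\tau_e(t_e)=1$. The function $\theta_e$ is supported in $[t_e,1]$, and the restriction of $e$ to that interval has norm at most $1$. Moreover,

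$$\|\theta_e\|^2=6\int_0^1(1-\tau)^2\,2\tau\,d\tau=1.$$

Both $\|\beta_e-\beta_{e'}\|_{L^2}$ and $\sup|\tau_e-\tau_{e'}|$ are at most $\|e-e'\|$. If $t_e\le t_{e'}$, then pointwise

$$|\theta_e-\theta_{e'}|\le\sqrt6\,\big(\beta_e1_{[t_e,1]}\|e-e'\|+|\beta_e-\beta_{e'}|\big).$$

So $e\mapsto\theta_e$ is $2\sqrt6$-Lipschitz into $L^2[0,1]$.

The Gaussian kernel is positive definite on Hilbert space [16], and $X$ is separable. Hence there is $\phi:X\to\ell^2$ with $\langle\phi(x),\phi(x')\rangle=e^{-\|x-x'\|^2}$. Its values are unit vectors, and it is $\sqrt2$-Lipschitz. Define

$$\psi(x)(t)=\theta_{x_\nu}(t)\,\phi(x),\qquad g_\nu=10\psi .$$

Then $\|\psi(x)\|=1$ and $\psi$ is $7$-Lipschitz. Also $|\langle x_\nu,\psi(x)\rangle|\le1$, which gives (3.2).

For (3.3), label the two points so that $t_{x'_\nu}\le t_{x_\nu}$. Then $|\langle x'_\nu,\psi(x)\rangle|\le1$ as well, and $|\langle\psi(x'),\psi(x)\rangle|\le e^{-1}<\frac12$. The inner product of $c\,\Delta x_\nu+\Delta g_\nu$ with $\psi(x)$ therefore has modulus at least $10-5-4=1$. $\square$

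Fix an integer $J\ge2$ and put

$$D=\lceil10^5(1+\log J)\rceil,\qquad r_0=150\cdot2^{-J}.$$

Let $X$ be the sum of copies of $E$ indexed by the integer pairs $(j,a)$ with $0\le j\le J$ and $0\le a\le jD$. For $s\ge0$ define $f,Q_s:X\to X$ by

$$f(x)_{j,a}=(\mathrm i-a)x_{j,a}+2^{-j}g_{j,a}(2^jx),\qquad (Q_sx)_{j,a}=\frac{x_{j,a}}{s-a+\mathrm i}.$$

Note that $\|Q_s\|\le1$.

**Lemma 3.3.** *The mapping $f$ is $2JD$-Lipschitz, $\|f(x)\|\ge8$ for all $x$, and*

$$\|\Delta x\|\le600\,\|Q_s(\Delta f+s\Delta x)\|\quad\text{whenever }s\ge0\text{ and }\|\Delta x\|\ge r_0. \tag{3.4}$$

*Proof.* There are at most $4J^2D$ components, so the Lipschitz constant is at most $JD+1+140J\sqrt D\le2JD$. The component $(0,0)$ and (3.2) give $\|f(x)\|\ge8$.

Let $r=\|\Delta x\|\ge r_0$ and $y=Q_s(\Delta f+s\Delta x)$. Then

$$\|y_{j,a}-\Delta x_{j,a}\|^2\le\frac{\min\{70r,\ 20\cdot2^{-j}\}^2}{1+(s-a)^2}. \tag{3.5}$$

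Let $k$ be the least nonnegative integer with $2^kr\ge150$. Then $k\le J$.

Case 1. Suppose that $k\ge1$ and $s\le kD$. Apply (3.3) to the points $2^kx$ and $2^kx'$ in the component $(k,a)$, with $a=\lfloor s\rfloor$ and $c=s-a+\mathrm i$. This gives $\|y\|\ge2^{-k-1}$. Since $2^{k-1}r<150$, we get $\|y\|>r/600$.

Case 2. Suppose that $k=0$ or $s>kD$. By (3.1), the terms (3.5) with $j\ge k$ sum to at most

$$5\cdot400\cdot\tfrac43\cdot4^{-k}\le r^2/8 .$$

For $j<k$ we have $s-a>(k-j)D+(jD-a)$, so $\sum_a(s-a)^{-2}\le2/((k-j)D)$. The terms with $j<k$ therefore sum to at most

$$9800\,r^2(1+\log J)/D\le r^2/8 .$$

Hence $\|y-\Delta x\|\le r/2$, and $\|y\|\ge r/2$. $\square$

Let $S$ be a maximal subset of $X$ whose points have mutual distances at least $r_0$. Every point of $X$ lies within $r_0$ of $S$.

**Lemma 3.4.** *There are a separable Hilbert space $Z$ and a mapping $W:X\oplus Z\to X\oplus Z$ such that $W(x,0)=(f(x),0)$ for $x\in S$, and $W$ is $L_0$-Lipschitz and $\sigma_0$-regular on the whole space, where*

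$$L_0\le CJ\log^2J,\qquad \sigma_0^{-1}\le C\sqrt{\log J}.$$

*Proof.* Choose $\Lambda=2^p$ with $4JD\le\Lambda<8JD$, so that $f$ is $\Lambda/2$-Lipschitz. Put $h=24000^{-2}$, and let $b$ range over $h\mathbb Z\cap[0,\Lambda]$. By (3.1),

$$\sum_b\|Q_bx\|^2\le\frac5h\|x\|^2\qquad(x\in X). \tag{3.6}$$

Kirszbraun's theorem extends a Lipschitz mapping from any subset of a Hilbert space into a Hilbert space to the whole space, with the same constant. By (3.4), there are thus $600$-Lipschitz mappings $R_b:X\to X$ with

$$R_b\big(Q_b(f(x)+bx)\big)=x\qquad(x\in S).$$

Let $Z$ be the orthogonal sum of copies of $X$ with coordinates $\xi_1,\dots,\xi_p$ and $\zeta_b^+,\zeta_b^-$. For $u=(x,\xi,\zeta)$ define

$$v_k=\frac{\mathrm i}2\sum_b(\zeta_b^+-\zeta_b^-)+\Lambda\sum_{j=k+1}^p\xi_j\qquad(0\le k\le p),$$

$$w=f(x)+v_0,\qquad d_b=x-R_b\big(Q_b(w+bx)\big),$$

$$W(u)=\Big(w,\ (-v_k)_{k=1}^p,\ \big((\pm\mathrm ih-b)\zeta_b^\pm-hd_b\big)_{b,\pm}\Big).$$

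At $(x,0)$ with $x\in S$, all $v_k$ and $d_b$ vanish. This gives the interpolation property.

Each $v_k$, and hence $w$, is $C\Lambda\sqrt p$-Lipschitz. By (3.6),

$$\Big(\sum_b\|\Delta d_b\|^2\Big)^{1/2}\le C\big(\|\Delta w\|+\Lambda\|\Delta x\|\big).$$

Therefore $W$ is $C\Lambda p$-Lipschitz, as required.

To prove regularity, fix $s\ge0$ and write

$$y=\Delta W+s\Delta u=\big(y_0,(y_k)_{k=1}^p,(y_b^\pm)\big).$$

We estimate $\Delta v_p$ in two ways.

First put $\omega_b=h^2/((s-b)^2+h^2)$ and $P=\sum_b\omega_b$. Then $P\le5$, and $P\ge\frac45$ if $s\le\Lambda$. Since $\Delta(w+bx)=y_0+(b-s)\Delta x$,

$$\|\Delta d_b-\Delta x\|\le600\big(\|y\|+|s-b|\,\|Q_b\Delta x\|\big).$$

Using $\omega_b(s-b)^2\le h^2$ and (3.6), we obtain

$$\Big(\sum_b\omega_b\|\Delta d_b-\Delta x\|^2\Big)^{1/2}\le600\sqrt5\,\big(\|y\|+\sqrt h\,\|\Delta x\|\big). \tag{3.7}$$

The last components of $y$ give

$$\Delta\zeta_b^\pm=\frac{y_b^\pm+h\,\Delta d_b}{s-b\pm\mathrm ih}. \tag{3.8}$$

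Substitution in $v_p$ shows that $\|\Delta v_p-\sum_b\omega_b\Delta d_b\|\le C\|y\|$. By (3.7), the Cauchy–Schwarz inequality and $3000\sqrt h=\frac18$,

$$\|\Delta v_p-P\Delta x\|\le\tfrac18\|\Delta x\|+C\|y\|. \tag{3.9}$$

Second, we have $y_k=s\Delta\xi_k-\Delta v_k$ and $v_{k-1}=v_k+\Lambda\xi_k$. With $\mu=s/(s+\Lambda)$, these give

$$\Delta\xi_k=\frac{\Delta v_{k-1}+y_k}{s+\Lambda},\qquad \Delta v_k=\mu\,\Delta v_{k-1}-(1-\mu)y_k. \tag{3.10}$$

By induction,

$$\|\Delta v_k-\mu^k\Delta v_0\|\le\|y\|,\qquad\text{where }\Delta v_0=y_0-s\Delta x-\Delta f. \tag{3.11}$$

Combining (3.9) with (3.11) for $k=p$ yields

$$\Big(P+\mu^p\big(s-\tfrac\Lambda2\big)-\tfrac18\Big)\|\Delta x\|\le C\|y\|.$$

The quantity $P+\mu^p(s-\Lambda/2)$ is always at least $\frac12$:

- If $s\le\Lambda/2$, then $\mu\le\frac13$, and it is at least $\frac45-\frac12(\frac23)^p\ge\frac12$.
- If $\Lambda/2\le s\le\Lambda$, it is at least $P\ge\frac45$.
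- If $s\ge\Lambda$, then $\mu^p\ge1/\Lambda$, and it is at least $\frac12$.

Hence $\|\Delta x\|\le C\|y\|$. Now (3.7) and (3.8) give $\|\Delta\zeta\|\le C\|y\|$. Also (3.10) and (3.11) give $\|\Delta\xi_k\|\le C\|y\|$ for each $k$. Altogether, $\|\Delta u\|\le C\sqrt p\,\|y\|$. $\square$

*Proof of Theorem 3.1.* In (a) we have $L_G=2$, $\Gamma=1+2\kappa$ and $\|e_{n,i}\|\le\varepsilon/L$. By (2.1), the upper limit is at most $\frac43(\frac32)^{20\kappa+11}\varepsilon/L\le e^{13\kappa}\varepsilon/\sigma$.

For (b), take $J=\lfloor2\kappa/\log^3\kappa\rfloor$. In Lemma 3.4 we may assume that $\sigma_0\le1$ and $L_0\ge2JD$. Identify $H$ with $X\oplus Z_1\oplus Z_2\oplus\cdots$, where each $Z_l$ is a copy of $Z$. Let $W_l$ act as $W$ on $X\oplus Z_l$ and as the identity on the other summands. Each $W_l$ is $L_0$-Lipschitz and $\sigma_0$-regular on $H$. By Theorem 2.1 it has a unique zero $w_l$, whose norm does not depend on $l$. Put

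$$W_\infty(x,z_1,z_2,\dots)=(f(x),z_1,z_2,\dots),\qquad \Omega_l=\{u:\|z_l\|\le r_0\}.$$

The mappings $W_l$ and $W_\infty$ agree where $x\in S$ and $z_l=0$. Every point of $\Omega_l$ is within $2r_0$ of such a point. Therefore

$$\|W_l-W_\infty\|\le\varepsilon_0:=4L_0r_0\quad\text{on }\Omega_l. \tag{3.12}$$

For large $J$ we have $\varepsilon_0\le7$. Since $\|W_\infty\|\ge8$, it follows that $\|W_l\|\ge1$ on $\Omega_l$, and so

$$\operatorname{dist}(w_l,\Omega_l)\ge1/L_0. \tag{3.13}$$

We next move these problems into $K$. Put $A_l=I-W_l/L_0$ for $l\le\infty$, and $\Gamma=3L_0/\sigma_0$. For finite $l$, the mapping $A_l$ is $2$-Lipschitz and, by Lemma 1.2, satisfies (1.2) in place of $G$. Choose $R>\|w_l\|$ such that $\|A_l(z)\|\le3\|z\|$ for $\|z\|\ge R$ and all finite $l$. Choose a smooth, compactly supported $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,R]$ and $r|\chi'(r)|\le1/(7\Gamma)$. This is possible because $\int^\infty dr/r=\infty$.

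The cone $K$ contains arbitrarily large balls. So there is $u_0$ such that the support of $\chi(\|\cdot-u_0\|)$ lies in the interior of $K$. For $l\le\infty$ define

$$\hat G_l(u_0+z)=u_0+\chi(\|z\|)A_l(z),\qquad F_l=L_0(I-\hat G_l)|_K .$$

Since $\hat G_l$ is constant outside the interior of $K$, we have $\hat G_l=\hat G_l\circ P_K$. Thus $\hat G_l$ is the mapping $G$ associated with $F_l$ and $\rho=1/L_0$.

For finite $l$, each $z$ and all sufficiently small $v$,

$$\big\|\hat G_l(u_0+z+v)-\hat G_l(u_0+z)-\chi(\|z\|)\big(A_l(z+v)-A_l(z)\big)\big\|\le\frac{\|v\|}{2\Gamma}.$$

Hence $\hat G_l$ is $3$-Lipschitz. Because $t\chi(\|z\|)\in[0,1]$, it also satisfies (1.3) with constant $2\Gamma$. By Lemmas 1.2 and 1.3, $F_l$ is $4L_0$-Lipschitz and $\sigma_0/6$-regular on $K$. Its solution is $u_l=u_0+w_l$.

Let $\tilde F_l=F_\infty$ on $K\cap(u_0+\Omega_l)$, and $\tilde F_l=F_l$ elsewhere in $K$. By (3.12), this is an $\varepsilon_0$-approximation of $F_l$.

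Run any method on $F_\infty$. Its queries and output form a finite set, and every point of $H$ belongs to $u_0+\Omega_l$ for all large $l$. By dominated convergence, the probability that the whole set lies in $u_0+\Omega_l$ tends to $1$. On this event, the run on $\tilde F_l$ with the same random choices is identical. Then (3.13) gives $\|\hat u_l-u_l\|\ge1/L_0$.

It remains to compare constants. For large $\kappa$,

$$\frac{4L_0}{\sigma_0/6}\le CJ\log^{5/2}J\le\kappa,\qquad \frac{\sigma_0/6}{L_0\,\varepsilon_0}=\frac{\sigma_0\,2^J}{3600L_0^2}\ge\exp\Big(\frac\kappa{\log^3\kappa}\Big),$$

where the last inequality uses $2\log2>1$. Replace each mapping $F$ by $\alpha F(\beta\,\cdot)$, with $\alpha\varepsilon_0=\varepsilon$ and $\alpha\beta\sigma_0/6=\sigma$. This divides distances by $\beta$ and gives the stated constants. $\square$

**Remark 3.5.** For $K=H$ the cutoff is unnecessary, and $W_\infty$ maps $X\subset\Omega_1$ into itself. So a single problem and a single approximation keep every multi-step scheme started at $0$ away from the solution forever, even if its weights are arbitrary real numbers chosen adaptively.

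**Remark 3.6.** Infinite dimension is essential in (b). In a fixed finite dimension, a grid search with a large enough budget attains accuracy $O(\varepsilon/\sigma)$. We have not determined whether the factor $\log^3\kappa$ can be removed, or whether (b) holds for cones with empty interior such as $\ell^2_+$.
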